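# Randomized preconditioners of nearly linear cost for elliptic optimal control when the control region or the observation region is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double saddle-point systems of elliptic optimal control when control and observation are confined to two different regions. We assume lowest-order finite elements on quasi-uniform meshes in two or three dimensions, a Lipschitz diffusion coefficient, regions that are unions of elements, and exact arithmetic. Suppose that one region is the mesh approximation of a fixed Lipschitz set; the other may be arbitrary. For $N$ unknowns and every regularization parameter $0<\beta\le1$, we construct a randomized preconditioner such that $\|I-\mathcal P^{-1}\mathcal A\|\le\varepsilon$ with probability at least $1-\varepsilon$. It is built and applied in $N\log^{O(1)}(N/(\beta\varepsilon))$ operations, and no relation between $\beta$ and the mesh size is needed. The proof shows that the error of a Schwarz preconditioner has low numerical rank on every interior cube that stays away from one of the two region boundaries. For two general regions, the cost is bounded in terms of the set where their boundaries come together. In the plane, with nodal control and observation, the exponent of this bound cannot be lowered without a faster algorithm for dense linear systems.

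**AMS classification.** 65F08, 65F10, 65N55, 49M41.

## 1. Introduction

Optimal control of elliptic equations is a standard source of double saddle-point systems [1, 2]. Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polygon or polyhedron. Given a control region $D_c$, an observation region $D_o$ and $\beta>0$, consider

$$
\min_{y,u}\ \tfrac12\|y-\hat y\|_{L^2(D_o)}^2+\tfrac\beta2\|u\|_{L^2(D_c)}^2
\quad\text{s.t.}\quad-\operatorname{div}(a\nabla y)+a_0y=1_{D_c}u,
\tag{1.1}
$$

with Dirichlet or Neumann boundary conditions. A finite element discretization gives

$$
\mathcal A\begin{pmatrix}u\\y\\p\end{pmatrix}:=
\begin{pmatrix}A&0&B^T\\0&E&K\\B&K&0\end{pmatrix}
\begin{pmatrix}u\\y\\p\end{pmatrix}=
\begin{pmatrix}b_1\\b_2\\b_3\end{pmatrix},
\tag{1.2}
$$

where $A$ and the stiffness matrix $K$ are symmetric positive definite (SPD). Local observation makes $E$ singular. Local control makes $S=BA^{-1}B^T$ singular.

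For $D_c=D_o=D$, preconditioners that are robust in $\beta$ and the mesh size were obtained by Schöberl and Zulehner [3] and by Pearson and Wathen [4]. For local observation with full control, Mardal, Nielsen and Nordaas [5] reduced the problem to a fourth-order operator; see also [6]. Mardal, Sogn and Takacs [7] leave open the construction of a multigrid method for such operators that is robust in the observation region, in $\beta$ and in further parameters.

Much less is known when both regions are local. Elvetun and Nielsen [8] treat local control with boundary observation. Alger et al. [9] identify noninvertible control operators as the case their approach still has to reach. The recent bounds of Haaf and Herzog [10] deteriorate as a power of $\beta$. Nested dissection [11] is insensitive to $\beta$, but in its classical form it takes $O(N^{3/2})$ operations in two dimensions and $O(N^2)$ in three.

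Randomized low-rank approximation [12] offers another route. Liang and Huang [1] correct a cheap Schur complement approximation by sketching its error. They assume that $E$ is SPD. Their error bound is conditional on an event that they show to be likely when the eigenvalues of the error drop sharply. This suggests looking for a cheap preconditioner whose error *provably* has rapid decay, even when $E$ and $S$ are both singular.

We show that such a preconditioner exists, provided that the error is sketched cube by cube. Our results, under assumptions (H1) and (H2) below, are as follows.

- Homogeneous solutions of the optimality system have low numerical dimension on every interior cube near which the control is uniform, or the observation is uniform, or the two agree. In the first two cases the other region is arbitrary. The dimension depends only logarithmically on $1/\beta$ (Lemma 2.3).
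- For any two regions, we construct an approximate inverse whose cost is nearly linear apart from a term determined by the remaining cubes (Theorem 3.1). If **one** region approximates a fixed Lipschitz set, the total cost is $N\log^{O(1)}(N/(\beta\varepsilon))$ for every $0<\beta\le1$ (Theorem 4.1). We know of no published bound of this kind, even for two overlapping Lipschitz regions.
- If the remaining cubes form a set of dimension $\delta$ in the sense of (4.1), the cost is $N+N^{\omega(\delta-1)/d}$ up to logarithms, where $\omega$ is a matrix multiplication exponent. For planar nodal problems, improving the second term when it dominates would improve dense linear solvers (Theorem 4.2).

Several tools are borrowed. Deriving low rank from a Caccioppoli inequality goes back to Bebendorf and Hackbusch [13] and Babuška and Lipton [14]. Our iteration over layers follows [15], and Ma [16] gives a general theory with the same decay exponent. Restricted Schwarz methods are due to Cai and Sarkis [17], and random sampling of local solution operators was analyzed by Buhr and Smetana [18]. Concentrating the direct part of a solver near a lower-dimensional set is familiar from [19, 20]. What is new here is the decay estimate for the coupled system with one arbitrary region, together with the complexity bounds that follow from it.

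Section 2 analyzes the Schwarz preconditioner. Section 3 constructs its randomized correction. Section 4 treats model problems, and Section 5 concludes.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_U$ for the $L^2(U)$ norm, and $H_D$ for the diagonal part of $H$. Singular values $\sigma_j$ are in decreasing order. The constants $c,C>0$ depend only on $D$, the coefficients, the mesh regularity, and the constants $c_0,c_1$ below. In Section 4 they may also depend on the stated geometric hypothesis. We fix $\omega\in(2,3]$ such that $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations. SPD matrices can then be inverted at the same cost [21]. We count exact arithmetic operations, comparisons and Gaussian samples.

## 2. A Schwarz preconditioner and spectral analysis

As in [1], we start from the factorization

$$
\mathcal A=\mathcal L\begin{pmatrix}A&0\\0&\mathcal B\end{pmatrix}\mathcal L^T,\qquad
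\mathcal L=\begin{pmatrix}I&0&0\\0&I&0\\BA^{-1}&0&I\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}E&K\\K&-S\end{pmatrix}.
\tag{2.1}
$$

The task is to invert $\mathcal B$, which has two unknowns at each node of the set $\mathcal I$ of free nodes. We make two assumptions.

**(H1)** The mesh is conforming, shape regular and quasi-uniform. It carries linear elements on simplices or multilinear elements on axis-parallel boxes. The matrix $a$ is symmetric, uniformly positive definite and Lipschitz. The coefficient $a_0\ge0$ is bounded, and $\inf a_0>0$ in the Neumann case.

**(H2)** The matrices $E$ and $S$ are symmetric, couple only nodes of a common element, and satisfy $E\succeq c_0E_D\succeq0$ and $S\succeq c_0S_D\succeq0$ for some $c_0>0$.

Let $h$ be the largest element diameter. We dilate the domain by $1/h$ and divide (1.2) by $h^{d-2}$. Then $K$ is the stiffness matrix of a mesh with element diameters in $[c,1]$. We may assume that $\overline D\subset[0,n)^d$, where $n\ge2$ is a power of two of order $1/h$. The number of unknowns has order $N:=n^d$. In these coordinates,

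$$
\operatorname{Lip}(a)\le C/n,\qquad a_0\le Cn^{-2},\qquad cn^{-2}I\preceq K\preceq CI .
$$

Put $\kappa=\max\{n,\|E\|,\|S\|\}$. For $J\subset\mathcal I$, let $\mathcal B_J$ be the principal submatrix of $\mathcal B$ on the nodes of $J$.

**Lemma 2.1.** *There is a number $\Lambda=C\kappa^5\ge\max\{25,2|\mathcal I|\}$ such that $\|\mathcal B_J\|\le\Lambda$ and $\|\mathcal B_J^{-1}\|\le\Lambda$ for every $J\subset\mathcal I$.*

*Proof.* Restrict all matrices to $J$, and let $Ey+Kp=f$ and $Ky-Sp=g$. Put $v=E^{1/2}y$, $z=S^{1/2}p$ and $T=E^{1/2}K^{-1}S^{1/2}$. Then

$$
v-Tz=E^{1/2}K^{-1}g,\qquad z+T^Tv=S^{1/2}K^{-1}f .
$$

The coefficient matrix is the identity plus a skew-symmetric matrix. Hence $\|(v;z)\|\le C\kappa^{5/2}\|(f;g)\|$. The formulas $y=K^{-1}(g+S^{1/2}z)$ and $p=K^{-1}(f-E^{1/2}v)$ now give the bound on the inverse. The other bounds are immediate. ∎

Fix $c_1\ge1$. For nonnegative functions on $J$, write $f\propto g$ if $\lambda g\le f\le c_1\lambda g$ for some $\lambda\ge0$. A set $J$ of interior nodes is **pure** if, on $J$,

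$$
S_{xx}\propto1,\qquad\text{or}\qquad E_{xx}\propto1,\qquad\text{or}\qquad S_{xx}\propto E_{xx}.
\tag{2.2}
$$

A vanishing diagonal is allowed, and subsets of pure sets are pure.

We use half-open dyadic cubes $Q\subset[0,n)^d$ of side $m_Q\ge1$, with concentric dilates $2Q$ and $3Q$. A cube is **pure** if $\mathcal I\cap3Q$ is pure, and **mixed** otherwise.

An *admissible partition* of $J$ is a cover by disjoint dyadic cubes, called cells, each containing a node of $J$. Every cell is either *small*, with side one, or *large*, with side at least two and $J_Q:=J\cap3Q$ pure. We obtain an admissible partition $\Pi_*$ of $\mathcal I$ by starting from $[0,n)^d$, repeatedly splitting mixed cubes of side greater than one, and discarding empty cells.

Let $R_Q$ denote restriction to $Q$. The restricted Schwarz operator $\mathcal M_0$ is zero on small cells. On large cells it is

$$
R_Q\mathcal M_0b=R_Q\mathcal B_{J_Q}^{-1}\,b|_{J_Q}.
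$$

Let $T_Q$ be the restriction of $R_Q\mathcal B_{J_Q}^{-1}$ to vectors supported in $J_Q\setminus2Q$. Given $w$, let $-g_Q$ be the contribution of $w|_{J\setminus J_Q}$ to the rows of $\mathcal B_Jw$ in $J_Q$. This vector vanishes in $2Q$, so

$$
R_Q(I-\mathcal M_0\mathcal B_J)w=T_Qg_Q,\qquad\|g_Q\|\le\Lambda\|w\|.
\tag{2.3}
$$

### 2.1. Bounds on a single cell

Vectors supported on interior nodes are identified with finite element functions, extended by zero to $\mathbb R^d$.

Let $U\subset U'$ be concentric cubes whose faces are a distance $\ell$ apart, where $16\le\ell\le n$. Choose a smooth function $0\le\eta\le1$ that equals one within distance one of $U$ and vanishes within distance three of the complement of $U'$. We may require $|\nabla\eta|\le C\ell^{-1}$ and $|\nabla^2\eta|\le C\ell^{-2}$. Both $\eta$ and $\psi=\eta^2$ act on vectors by nodal multiplication.

Let $|v|_*$ be the Euclidean norm over the nodes within distance one of $\operatorname{supp}\eta$, so that $|v|_*\le C\|v\|_{U'}$. Put $[v]_{H,U}^2=\sum_{x\in U}H_{xx}v_x^2$.

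**Lemma 2.2.** *Let $v,y,p$ be supported on interior nodes, and let $H$ be a positive multiple of $E$ or $S$. Then*

$$
\|\nabla v\|_U^2\le C|\langle\psi v,Kv\rangle|+C\ell^{-2}\|v\|_{U'}^2,
\tag{2.4}
$$

$$
c_0[v]_{H,U}^2\le\langle\psi v,Hv\rangle+C\ell^{-2}[v]_{H,U'}^2,
\tag{2.5}
$$

$$
|\langle\psi p,Ky\rangle-\langle\psi y,Kp\rangle|
\le C|p|_*\big(\ell^{-1}\|\nabla y\|_{U'}+\ell^{-2}\|y\|_{U'}\big).
\tag{2.6}
$$

*Proof.* Every symmetric matrix $G$ satisfies

$$
\langle\psi v,Gv\rangle=\langle\eta v,G\eta v\rangle+\tfrac12\sum_{x,z}G_{xz}(\eta_x-\eta_z)^2v_xv_z .
$$

With $G=K$, ellipticity gives (2.4). With $G=H$, assumption (H2) and $|H_{xz}|^2\le H_{xx}H_{zz}$ give (2.5).

For (2.6), let $z$ range over all mesh nodes, including those on the boundary. The difference on the left equals

$$
\sum_{x,z}p_xK_{xz}(\psi_x-\psi_z)(y_z-y_x)+\sum_xp_xy_x\sum_zK_{xz}(\psi_x-\psi_z).
$$

The first sum is at most $C\ell^{-1}|p|_*\|\nabla y\|_{U'}$ in modulus. For the second, let $\phi_x$ be the basis function of an interior node. The elements reproduce linear functions, and $\int\nabla\phi_x=0$. Therefore

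$$
\sum_zK_{xz}(z-x)=\int(a-a(x))\nabla\phi_x+O(n^{-2})=O(n^{-1}).
$$

A Taylor expansion of $\psi$ at $x$ then gives $|\sum_zK_{xz}(\psi_x-\psi_z)|\le C\ell^{-2}$. This proves (2.6). ∎

No derivative of $p$ appears in (2.6). This is what allows one of the two regions to be arbitrary.

**Lemma 2.3.** *For every large cell $Q$ and every integer $t\ge1$, there is an integer $r\le Ct^d$ with*

$$
\sigma_{r+1}(T_Q)\le2^{-t}\Lambda^C .
$$

*Proof.* Let $g$ be supported in $J_Q\setminus2Q$, and put $w=(y;p)=\mathcal B_{J_Q}^{-1}g$. Then

$$
Ky=Sp,\qquad Kp=-Ey\qquad\text{at the nodes of }J_Q\cap2Q.
\tag{2.7}
$$

By Lemma 2.1 and the min–max principle, it suffices to find $Ct^d$ linear conditions on $w$ that imply $\|R_Qw\|\le2^{-t}\Lambda^C\|w\|$.

**Step I: The linear conditions.** Let $\theta\le1/16$ be a power of two, to be fixed in Step III. Let $\ell$ be the largest power of two not exceeding $m_Q/(2t)$.

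If $\theta\ell<1$, then $m_Q<4t/\theta$, and we impose $R_Qw=0$. Otherwise $\ell^{-1}\le\theta$. In that case, tile $2Q$ by cubes of side $\theta\ell$, and require $y$ and $p$ to have mean zero on every tile. Either way there are $O((t/\theta)^d)$ conditions, and only the second case needs further proof.

For $1\le j\le t$, obtain $U_j\subset2Q$ by moving each face of $Q$ outward by $j\ell$. Each $U_j$ is a union of tiles. The Poincaré inequality gives

$$
\|v\|_{U_j}\le\theta\ell\|\nabla v\|_{U_j},\qquad v\in\{y,p\}.
\tag{2.8}
$$

System (2.7) keeps its form under the exchange $(y,p,S,E)\mapsto(p,-y,E,S)$ and under the scaling $(p,S,E)\mapsto(\gamma p,S/\gamma,\gamma E)$. We use the same letters after scaling.

Fix $U=U_j$ and $U'=U_{j+1}$, and use a prime for quantities taken over $U'$. Put $P^2=[p]_{S,U}^2+[y]_{E,U}^2$. By (2.7),

$$
\langle\psi p,Sp\rangle+\langle\psi y,Ey\rangle=\langle\psi p,Ky\rangle-\langle\psi y,Kp\rangle .
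$$

Thus (2.5), (2.6) and (2.8) yield

$$
P^2\le C\ell^{-1}|p|_*\|\nabla y\|_{U'}+C\theta^2P'^2.
\tag{2.9}
$$

**Step II: Contraction across one layer.** We find an energy $\Phi$ such that

$$
\Phi\le C\sqrt\theta\,\Phi',
\tag{2.10}
$$

with $C$ independent of $\theta$. Let $\bar s$ and $\bar e$ be the largest diagonal entries of the unscaled $S$ and $E$ on $J_Q$. There are three cases.

*(a) One of $\bar s,\bar e$ is at most $\kappa^{-5}$.* By the exchange, assume that it is $\bar s$. Take $\gamma=\kappa^{-3}$. All entries of the scaled matrices on $J_Q$ are then at most $\kappa^{-2}\le\ell^{-2}$ in modulus. For $\Phi=\|\nabla y\|_U^2+\|\nabla p\|_U^2$, relations (2.4), (2.7) and (2.8) give

$$
\Phi\le C\ell^{-2}\big(\|y\|_{U'}^2+\|p\|_{U'}^2\big)\le C\theta^2\Phi'.
$$

*(b) Case (a) fails, and one of the first two conditions in (2.2) holds.* By the exchange, assume that $S_{xx}\propto1$. Take $\gamma=\bar s$. The scaled diagonal of $S$ lies in $[1/c_1,1]$ on $J_Q$, so $|p|_*\le CP'$.

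Put $Y=\ell^{-1}\|\nabla y\|_U$. We have $|\langle\psi y,Ky\rangle|\le C|p|_*\|y\|_{U'}$ and $\|y\|_{U'}\le\theta\ell^2Y'$. Hence (2.9) and (2.4) give

$$
P^2\le CP'Y'+C\theta^2P'^2,\qquad Y^2\le C\theta P'Y'+C\theta^2Y'^2 .
$$

Set $\Phi=\theta P^2+Y^2$. Since $2\sqrt\theta P'Y'\le\Phi'$, we obtain (2.10).

*(c) Case (a) fails, and $S_{xx}\propto E_{xx}$.* Take $\gamma=(\bar s/\bar e)^{1/2}$. The scaled diagonals agree within a factor $c_1$, so

$$
|\langle\psi y,Sp\rangle|+|\langle\psi p,Ey\rangle|\le CP'^2.
$$

Put $Y^2=\|\nabla y\|_U^2+\|\nabla p\|_U^2$. Then (2.9), (2.4) and (2.8) give

$$
P^2\le C\theta Y'^2+C\theta^2P'^2,\qquad Y^2\le CP'^2+C\theta^2Y'^2 .
$$

Thus $\Phi=P^2+\sqrt\theta\,Y^2$ satisfies (2.10).

**Step III: Iteration.** Fix $\theta$ so that the factor in (2.10) is at most $1/4$. Then $\Phi(U_1)\le4^{1-t}\Phi(U_t)$.

In all cases $\kappa^{-5}\le\gamma\le\kappa^3$. Consequently $\Phi(U_t)\le\Lambda^C\|w\|^2$ for the unscaled vector $w$. Also $\|R_Qw\|^2\le\Lambda^C\Phi(U_1)$, by (2.8) and, in case (b), the lower bound on $S_{xx}$. Combining these three inequalities proves the lemma. ∎

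### 2.2. Bounds for the preconditioned matrix

**Theorem 2.1.** *Assume (H1) and (H2), and let $\Pi$ be an admissible partition of $J$. For every integer $t\ge1$, the matrix $I-\mathcal M_0\mathcal B_J$ is within $2^{-t}\Lambda^C$ of a matrix of rank at most $Ct^d|\Pi|$.*

*Proof.* Apply Lemma 2.3 in (2.3) on each large cell. Each small cell contributes $O(1)$ rows, and there are at most $\Lambda$ cells. ∎

**Remark 2.1.** When $E_{xx}\propto1$ with $\lambda>0$, the local block $E$ is SPD, as assumed globally in [1]. When $S_{xx}\propto1$ with $\lambda>0$, the local problem has full control, as in [5]. The partition lets the applicable condition change from cell to cell.

## 3. Randomized construction of the correction

The total rank in Theorem 2.1 can be large, but it is divided among disjoint cells. We therefore use a block diagonal sketch with $k$ columns per large cell.

Suppose that $\mathcal N_Q$ approximates $\mathcal B_{J_Q}^{-1}$, and let $\mathcal M$ be the resulting approximation of $\mathcal M_0$. On a large cell, let $\Omega_Q$ have $k$ columns, with independent standard Gaussian entries on $J_Q\setminus2Q$ and zeros elsewhere. Set $V_Q=R_Q\mathcal N_Q\Omega_Q$. On a small cell, set $V_Q=I$. With $V=\operatorname{diag}(V_Q)$ and a shift $\tau_0>0$, define

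$$
F=\mathcal B_JV,\qquad\mathcal H=F^TF+\tau_0^2I,\qquad
\mathcal N=\mathcal M+V\mathcal H^{-1}F^T(I-\mathcal B_J\mathcal M).
\tag{3.1}
$$

The core $\mathcal H$ is always SPD, although $\mathcal B_J$ is indefinite. The local inverses are obtained by the same construction.

> **Algorithm 1.** Randomized approximate inverse of $\mathcal B_J$.
>
> 1. **Input:** a node set $J$, a sketch size $k$ and a shift $\tau_0$.
> 2. **Choose the cells.** In the first call, $J=\mathcal I$ and the partition is $\Pi_*$. In later calls, $J$ is pure and lies in a given cube of side $m$. If $m\le432$, return $\mathcal B_J^{-1}$. Otherwise use the dyadic cubes of side $2^{\lceil\frac23\log_2m\rceil}$ that meet $J$.
> 3. **Build the local inverses.** For each large cell, obtain $\mathcal N_Q$ by calling the algorithm on $J_Q\subset3Q$.
> 4. **Sketch.** Draw the matrices $\Omega_Q$ and form $V$.
> 5. **Factor the core.** Form $F$ and factor $\mathcal H$.
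> 6. **Output:** the operator $\mathcal N$ in (3.1).

We bound the error first and the cost afterwards.

**Lemma 3.1** ([22, Theorem II.13]). *Let $G$ be a standard Gaussian matrix with dimensions $r\le k$, and let $s\ge0$. Each of the events $\sigma_{\min}(G)<\sqrt k-\sqrt r-s$ and $\|G\|>\sqrt k+\sqrt r+s$ has probability at most $e^{-s^2/2}$.*

**Lemma 3.2.** *Suppose that $\sigma_{r+1}(T_Q)\le\tau_0$, where $r\ge1$, and let $k=9r$. With probability at least $1-2e^{-r/2}$, there is a matrix $X_Q$ such that*

$$
\|X_Q\|\le1,\qquad\|\Omega_QX_Q\|\le\sqrt\Lambda+4,\qquad
\|T_Q(I-\Omega_QX_Q)\|\le(\sqrt\Lambda+5)\tau_0.
\tag{3.2}
$$

*Proof.* Omit the zero rows of $\Omega_Q$. Let $W$ contain the first $r$ right singular vectors of $T_Q$, or all of them if there are fewer. By Lemma 3.1 with $s=\sqrt r$, with the stated probability,

$$
\sigma_{\min}(W^T\Omega_Q)\ge\sqrt r,\qquad\|\Omega_Q\|\le\sqrt\Lambda+4\sqrt r .
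$$

Take $X_Q=(W^T\Omega_Q)^\dagger W^T$. The first two bounds follow at once. The third follows from $W^T(I-\Omega_QX_Q)=0$ and $\|T_Q(I-WW^T)\|\le\tau_0$. ∎

**Lemma 3.3.** *Let $\tau\ge\tau_0$. Suppose that (3.2) and $\|\mathcal N_Q-\mathcal B_{J_Q}^{-1}\|\le\tau$ hold on every large cell. Then $\|\mathcal N-\mathcal B_J^{-1}\|\le\Lambda^6\tau$.*

*Proof.* Let $b=\mathcal B_Jw$. Define a coefficient vector $z$ by $z_Q=X_Qg_Q$ on large cells and $z_Q=R_Qw$ on small cells. Then $\|z\|\le\Lambda^{3/2}\|w\|$.

The vector $w-\mathcal Mb-Vz$ vanishes on small cells. By (2.3), on a large cell it equals

$$
R_Q(\mathcal B_{J_Q}^{-1}-\mathcal N_Q)\big(b|_{J_Q}+\Omega_QX_Qg_Q\big)+T_Q(I-\Omega_QX_Q)g_Q .
$$

This has norm at most $2(\sqrt\Lambda+5)\Lambda\tau\|w\|\le4\Lambda^{3/2}\tau\|w\|$. Summing squares over the cells gives $\|w-\mathcal Mb-Vz\|\le4\Lambda^2\tau\|w\|$.

By (3.1), $\mathcal Nb=\mathcal Mb+V\hat z$, where $\hat z$ minimizes

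$$
\|b-\mathcal B_J(\mathcal Mb+V\hat z)\|^2+\tau_0^2\|\hat z\|^2 .
$$

Comparison with $z$ yields $\|b-\mathcal B_J\mathcal Nb\|\le5\Lambda^3\tau\|w\|$. Two applications of Lemma 2.1 give $\|w-\mathcal Nb\|\le5\Lambda^5\tau\|b\|$. ∎

**Lemma 3.4.** *Algorithm 1 nests at most $j_*=1+\lceil\log_{3/2}\log_2n\rceil$ uses of (3.1). A later call, on a cube of side $m$, costs at most $Ck^3m^d\log^C(2n)$ operations. The same bound holds for applying its output.*

*Proof.* A call with side $m>432$ makes calls with side $m'\le6m^{2/3}$. Equivalently, $m'/216\le(m/216)^{2/3}$. The largest side is $3n$, which gives the depth bound.

Such a call has $O(m^{d/3})$ cells, and their triples have total volume $O(m^d)$. Every row of $V$ and $F$ has $O(k)$ nonzero entries. The core has order $O(km^{d/3})$. It can therefore be formed and inverted in $O(k^3m^d)$ operations.

Let $\mathrm{app}(m)$ and $\mathrm{set}(m)$ be the worst-case application and setup costs divided by $m^d$. Then

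$$
\mathrm{app}(m)\le C\,\mathrm{app}(m')+Ck^2,\qquad
\mathrm{set}(m)\le C\,\mathrm{set}(m')+Ck\,\mathrm{app}(m')+Ck^3 .
$$

Induction gives $k\,\mathrm{app}(m)+\mathrm{set}(m)\le C^{j_*}k^3$, as required. ∎

It remains to factor the core of the first call. For a dyadic cube $Q$ and $\gamma\in[2,3]$, define

$$
\nu(Q)=\sum_{Q'\subseteq Q,\ Q'\text{ mixed}}\frac{m_{Q'}}{m_Q},
\qquad\qquad
\mathcal W_\gamma=\sum_Q\nu(Q)^\gamma .
\tag{3.3}
$$

Thus $\nu(Q)$ is the expected number of mixed subcubes hit by a random coordinate hyperplane through $Q$. It is zero for pure cubes and at least one for mixed cubes. In particular, $\mathcal W_\gamma$ is nondecreasing in $\gamma$.

**Lemma 3.5.** *For the partition $\Pi_*$, the core can be factored in $Ck^\omega(N+\mathcal W_\omega)\log^C(2n)$ operations. Each solve then costs $Ck^2(N+\mathcal W_2)\log^C(2n)$ operations.*

*Proof.* The core has a diagonal block of order $O(k)$ for each cell. Two cells are coupled only if their distance is at most two. We use nested dissection.

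**Step I: Separators.** Build a binary tree of boxes with root $[0,n)^d$, and pass all cells to the root. Consider a box $X$ with longest side $m$.

If $m\le8$, it is a leaf, and the $O(1)$ cells passed to it form a set $\Sigma_X$. Otherwise, cut a longest side in its middle third. Among the cells passed to $X$, those within distance one of the cut form $\Sigma_X$. Pass each remaining cell to the child that contains it.

Cells passed to different children are not coupled. The tree has $O(N)$ boxes and depth $O(\log n)$, and every box has aspect ratio at most three.

A uniformly random cut places a cell $Q$ in $\Sigma_X$ with probability at most $9m_Q/m$. Hence a best cut, found by sorting, satisfies

$$
|\Sigma_X|\le\frac9m\sum_{Q\in\Pi_*,\ Q\subset X}m_Q .
$$

Let $\hat m$ be the least power of two that is at least $\min\{2m,n\}$. Every cell other than $[0,n)^d$ has a mixed parent. For cells in $X$, this parent lies in one of the $O(1)$ dyadic cubes $\hat Q$ of side $\hat m$ that meet $X$. Therefore

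$$
|\Sigma_X|\le C\Big(1+\sum_{\hat Q}\nu(\hat Q)\Big).
$$

Boxes of equal depth are disjoint, so a given $\hat Q$ occurs for $O(1)$ boxes of each depth. It follows that

$$
\sum_X|\Sigma_X|^\gamma\le C(N+\mathcal W_\gamma)\log(2n).
\tag{3.4}
$$

**Step II: Fronts.** Eliminate the sets $\Sigma_X$ from the leaves upward. The frontal matrix at $X$ involves $\Sigma_X$ and those cells of its ancestors' separators that lie within distance two of $X$. Let $f_X$ be the number of cells involved.

At most $O(\log n)$ of them have side greater than the longest side of $X$. Among the others, let $f_{X,X'}$ count those belonging to the separator of an ancestor $X'$.

A fixed cell is counted in $f_{X,X'}$ for only $O(1)$ boxes $X$ of each depth and each dyadic range of side lengths. Thus

$$
\sum_Xf_{X,X'}^\gamma\le\Big(\sum_Xf_{X,X'}\Big)^\gamma\le\big(C|\Sigma_{X'}|\log^2(2n)\big)^\gamma .
$$

Each box has $O(\log n)$ ancestors. Together with (3.4), this gives

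$$
\sum_Xf_X^\gamma\le C(N+\mathcal W_\gamma)\log^C(2n).
$$

The factorization costs $O(\sum_X(kf_X)^\omega)$ operations, and a solve costs $O(\sum_X(kf_X)^2)$. ∎

**Theorem 3.1.** *Assume (H1) and (H2). Let $0<\varepsilon\le1/2$ and $L=2+\log(\kappa/\varepsilon)$. For a suitable shift and a sketch size $k=O((L\log L)^d)$, the output of Algorithm 1 satisfies*

$$
\|I-\mathcal N\mathcal B\|\le\varepsilon
$$

*with probability at least $1-\varepsilon$. Its construction costs $(N+\mathcal W_\omega)L^C$ operations, and each application costs $(N+\mathcal W_2)L^C$.*

*Proof.* Set $\tau_0=\varepsilon\Lambda^{-6j_*-1}$, so that $\log(1/\tau_0)=O(L\log L)$. Take $r=\lceil C(L\log L)^d\rceil$ with $C$ large, and put $k=9r$. Lemma 2.3 gives $\sigma_{r+1}(T_Q)\le\tau_0$ for every large cell of every call.

There are at most $NL^C$ such cells. By Lemma 3.2 and a union bound, (3.2) holds for all of them with probability at least $1-\varepsilon$. On this event, at most $j_*$ successive applications of Lemma 3.3 give

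$$
\|\mathcal N-\mathcal B^{-1}\|\le\Lambda^{6j_*}\tau_0=\varepsilon/\Lambda .
$$

This proves the error bound.

Finding the mixed cubes takes $O(N\log n)$ operations. The triples of the cells of $\Pi_*$ have total volume at most $3^dN$. Lemmas 3.4 and 3.5 therefore give the cost bounds. ∎

**Remark 3.1.** The estimate is in the operator norm, so one successful construction serves all right-hand sides. All eigenvalues of $\mathcal N\mathcal B$ lie in $|\lambda-1|\le\varepsilon$. Moreover, $j$ steps of GMRES reduce the preconditioned residual to at most $\varepsilon^j$ times its initial norm.

## 4. Model problems

We now estimate $\mathcal W_\gamma$. For $0\le\delta\le d$, consider the following condition:

$$
\text{every dyadic cube of side }m\text{ contains at most }C(m/m')^\delta\text{ mixed cubes of side }m'\le m.
\tag{4.1}
$$

**Lemma 4.1.** *Under (4.1), $\mathcal W_\gamma\le C(n^\delta+n^{\gamma(\delta-1)})\log^C(2n)$.*

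*Proof.* A cube of side $m$ has $\nu(Q)\le C(1+m^{\delta-1})\log(2n)$. There are at most $C(n/m)^\delta$ mixed cubes of that side. Summing over the dyadic values of $m$ gives the bound. ∎

Condition (4.1) always holds with $\delta=d$. Up to powers of $L$, Theorem 3.1 is therefore never worse than the usual bound for nested dissection.

**Example 1. Distributed control and observation.** In (1.1), let $D_c$ and $D_o$ be unions of elements. Take the controls to be restrictions of finite element functions to $D_c$. Call a free node *controlled* if it lies in $\overline{D_c}$, and *observed* if it lies in $\overline{D_o}$.

Let $M_c$ and $M_o$ be the mass matrices of the dilated regions, and let $R$ restrict to the controlled nodes. Then

$$
A=\beta h^2RM_cR^T,\quad B=-h^2M_cR^T,\quad E=h^2M_o,\quad S=\beta^{-1}h^2M_c,\quad BA^{-1}=-\beta^{-1}R^T .
$$

Element mass matrices are spectrally equivalent to their diagonals, so (H2) holds. All nonzero diagonal entries of $M_c$ and $M_o$ agree within a constant factor, which we take as $c_1$.

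**Theorem 4.1.** *In Example 1, assume (H1), $0<\beta\le1$ and $0<\varepsilon\le1/2$. Suppose that at least one of $D_c$ and $D_o$ satisfies one of the following conditions.*

1. *It is the union of the elements whose barycenters lie in a fixed bounded Lipschitz set.*
2. *We have $d=2$, and its boundary consists of $O(N^{2/3})$ mesh edges.*

*The other region may be any union of elements. Then a randomized operator $\mathcal P^{-1}$ can be built and applied in $O(N\log^C(N/(\beta\varepsilon)))$ operations such that*

$$
\|I-\mathcal P^{-1}\mathcal A\|\le\varepsilon
$$

*with probability at least $1-\varepsilon$. The constants do not depend on the other region.*

*Proof.* Suppose that the condition concerns $D_c$; the argument for $D_o$ is identical. If $Q$ is mixed, then $3Q$ contains either a boundary node of $D$, or both a controlled and an uncontrolled node.

In case 1, $3Q$ is therefore within distance one of $\partial D$ or of the boundary of the dilated Lipschitz set. These boundaries are covered by finitely many Lipschitz graphs. Hence (4.1) holds with $\delta=d-1$. Since $3(d-2)\le d$, Lemma 4.1 gives $\mathcal W_3\le CN\log^C(2n)$.

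In case 2, let $e_Q$ count the edges of $\partial D_c\cup\partial D$ that meet $3Q$. Each edge meets $O(1)$ tripled cubes of a given side. Thus the number of mixed subcubes of $Q$ with side $m'$ is at most

$$
\min\{Ce_Q,(m_Q/m')^2\}\le C\sqrt{e_Q}\,m_Q/m' .
$$

It follows that $\nu(Q)\le C\sqrt{e_Q}\log(2n)$. At each scale, $\sum_Qe_Q=O(N^{2/3})$, so $\sum_Qe_Q^{3/2}=O(N)$. Again $\mathcal W_3\le CN\log^C(2n)$.

We have $\kappa\le C(n+\beta^{-1})$. Apply Theorem 3.1 with tolerance $\varepsilon'=\varepsilon(1+\beta^{-1})^{-2}$. The matrix $A$ has bounded condition number. Therefore $O(\log(1/\varepsilon'))$ Richardson steps define an operator $\widehat A^{-1}$ with $\|I-\widehat A^{-1}A\|\le\varepsilon'$. Put

$$
\mathcal P^{-1}=\mathcal L^{-T}\operatorname{diag}(\widehat A^{-1},\mathcal N)\,\mathcal L^{-1}.
$$

Both $\mathcal L$ and $\mathcal L^{-1}$ are sparse and have norm at most $1+\beta^{-1}$. The conclusion follows from (2.1). ∎

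**Remark 4.1.** The proof bounds $\mathcal W_3$, so Theorem 4.1 does not require fast matrix multiplication.

**Remark 4.2.** Let $d=2$ with Dirichlet conditions. Let $D_c$ and $D_o$ be fixed polygons, resolved by the mesh, whose boundaries have finitely many common points. The triple of a mixed cube meets both boundaries, so there are only $O(1)$ mixed cubes of each side. Hence $\Pi_*$ has $O(\log n)$ cells, and the entire correction in the first call has rank $O(k\log n)$. In this geometry, a randomized correction of small total rank, of the kind proposed in [1], suffices when it is added to the Schwarz operator.

**Example 2. Weights and boundary control.** Assumption (H2) also covers nonnegative diagonal matrices, boundary mass matrices on unions of faces, and sums of admissible matrices. The argument for case 1 above gives an approximate inverse of $\mathcal B$ in $NL^C$ operations in each of these situations:

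- The control region satisfies condition 1, and $E$ is any matrix satisfying (H2). This includes nodal sensors and diagonal penalty or barrier terms for state constraints.
- The observation region satisfies condition 1, and $S$ is any matrix satisfying (H2). This includes Newton systems for mass-lumped control constraints with arbitrary active sets.
- The control is a Neumann datum on any union of boundary faces, and $E$ is any matrix satisfying (H2). Here $S$ vanishes at every interior node.

**Example 3. Nodal control and observation.** On a uniform right-triangle mesh of a square with Dirichlet conditions, let $K$ be the five-point Laplacian. For node sets $\mathcal O$ and $\mathcal C$, take

$$
E=\operatorname{diag}(1_{\mathcal O}),\qquad S=\beta^{-1}\operatorname{diag}(1_{\mathcal C}).
$$

Under (4.1), Theorem 3.1 solves $\mathcal Bw=b$ in $n^{\max\{2,\omega(\delta-1)\}}L^C$ operations. The next result shows that the dependence on $\delta$ reflects the problem itself. The reduction is in the spirit of Kyng and Zhang [23].

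**Theorem 4.2.** *Fix $1<\delta\le2$ and $\gamma\ge2$. Suppose that the systems of Example 3 satisfying (4.1), with any fixed constant, can be solved to relative error $\varepsilon$ in $n^\gamma L^{O(1)}$ operations. Then every system $Gx=f$ with $G\in\mathbb Z^{q\times q}$ and $\|G\|,\|G^{-1}\|\le q^{O(1)}$ can be solved to any fixed inverse-polynomial relative error in $q^{\gamma/(\delta-1)}\log^{O(1)}q$ operations.*

*Proof.* **Step I: A planar system.** Compute $Gx$ on a crossbar. The value $x_j$ runs down column $j$, and a partial sum runs along row $i$. At junction $(i,j)$, form $G_{ij}x_j$ by binary Horner evaluation and add it to the sum.

Each junction needs $O(\log q)$ gates of the forms $v=0$, $v=v'$ and $v=\pm v'\pm v''$. Using copies, we may let every value feed at most two gates. Append the $q$ equations that set the outputs equal to $f$. The resulting system is square, and its bipartite graph of values and equations has degree at most three.

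Within each junction, give every vertex and edge a bounded number of its own rows and columns. This draws the graph on a grid of side $O(q\log q)$, with edges that meet only at common endpoints or cross at right angles.

After inserting copies and refining the grid by a constant factor, replace each crossing of values $v,w$ by

$$
z=v+w,\qquad w'=z-v,\qquad v'=z-w .
$$

This is the linear form of the planar crossover in [24]. The drawing is now planar and still has degree at most three.

**Step II: Embedding in the mesh.** Put $\lambda=2^{1/(\delta-1)}\ge2$. In both directions, move the grid line with binary index $j=\sum_ij_i2^i$ to mesh line

$$
40\Big(1+\Big\lfloor\sum_ij_i\lambda^i\Big\rfloor\Big).
$$

These positions increase in steps of at least $40$. They fit in a mesh with $n=O((q\log q)^{1/(\delta-1)})$. Grouping them by their leading binary digits shows that those in an interval of length $m$ can be covered by $O((m/m')^{\delta-1})$ intervals of length $m'$.

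Color the mesh nodes even and odd as on a chessboard. All vertices of the drawing are even. Move each equation vertex one node to the right, together with the first three steps of its vertical edges. Reconnect those edges by a unit horizontal step, and lengthen or shorten the horizontal edges accordingly.

Every edge is now a path of odd length $2j+1$. Regard its interior even nodes as new values, and let each interior odd node impose $v+v'=0$ on its two neighbors in the path. The path then multiplies its value by $(-1)^j$. Where this sign is wrong, displace a straight piece of length three sideways by one node, away from the vertices and bends. This adds two steps and reverses the sign.

The result is an induced subgraph of the five-point grid. Let $\mathcal X$ be its even nodes and $\mathcal E$ its odd nodes. The system has become

$$
Zs=\tilde f,\qquad Z=-K_{\mathcal E\mathcal X},
$$

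where $\tilde f$ is $f$ padded with zeros and $s$ contains $x$.

A unit residual in one gate or path equation changes any later value by at most $q^{O(1)}$. Indeed, the other crossovers transmit their inputs exactly, and a perturbation passes through at most one multiplication on its way to any value. Hence $Zs'=g$ implies $\|Gx'\|\le q^{O(1)}\|g\|$ for the inputs $x'$ in $s'$. This in turn gives $\|s'\|\le q^{O(1)}\|g\|$. Thus $\|Z^{-1}\|\le q^{O(1)}$.

**Step III: The control problem.** Take $\mathcal C=\mathcal I\setminus\mathcal E$ and $\mathcal O=\mathcal I\setminus\mathcal X$. A cube can be mixed only if its triple meets the drawing. The drawing stays within bounded distance of the chosen mesh lines, so (4.1) holds.

Let $\hat y=\tilde f/4$ on $\mathcal E$ and $\hat y=0$ elsewhere. The solution of $\mathcal B(y;p)=(\hat y;0)$ minimizes

$$
\|(y-\hat y)|_{\mathcal O}\|^2+\beta\|Ky\|^2\qquad\text{subject to}\quad(Ky)|_{\mathcal E}=0 .
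$$

Extend $s$ by zero. The vector $y^\circ=\hat y+s$ is feasible and has zero misfit. Since $\|K\|\le8$, we obtain $\|(y-\hat y)|_{\mathcal O}\|\le8\sqrt\beta\|y^\circ\|$. Subtracting the constraints for $y$ and $y^\circ$ then gives

$$
\|y|_{\mathcal X}-s\|\le64\sqrt\beta\,\|Z^{-1}\|\,\|y^\circ\| .
$$

Choose first $\beta$ and then $\varepsilon$ as sufficiently small inverse powers of $q$. By Lemma 2.1, the computed solution gives $x$ to the required accuracy. We have $L=O(\log q)$, and the instance is assembled in $O(n^2)$ operations. ∎

## 5. Conclusions

Under (H1) and (H2), our cost bound for elliptic optimal control is governed by the mixed cubes, and the regularization parameter enters only through its logarithm. One Lipschitz region is enough for nearly linear cost in two and three dimensions, whatever union of elements is chosen for the other. For planar nodal problems, the growth of the bound with the dimension of the mixed set is matched by a reduction from dense linear systems.

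These are operation counts in exact arithmetic. The constants and logarithmic powers are large and have not been optimized, and we report no numerical experiments. Open questions include a finite precision analysis, cheaper solvers for the pure cells, and merely bounded diffusion coefficients, for which our proof of (2.6) does not apply.
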